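\documentclass{article}

\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\cS{\mathcal S}
\newcommand\fc{\mathfrak c}
\newcommand\spn{\operatorname{span}}

\begin{document}

\title{Prescribed volatility of forward performance processes and rigidity of the forward SPDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forward investment performance process solves an ill-posed stochastic PDE, whose volatility is usually regarded as an input chosen by the investor. This paper addresses a question of Nadtochiy and Tehranchi: which volatilities can be prescribed? If the market price of risk is bounded, we show that no monotone, nonconstant, deterministic function of wealth is the volatility of a solution that has infinite marginal utility at zero and lives on a deterministic time interval. In a smooth nondegenerate factor model, a Markovian volatility admits a solution on such an interval, with relative risk aversion bounded away from zero and infinity, only if it is a gradient in the factors, up to a term independent of wealth. Our main result concerns local solutions, which live until the noise leaves a small ball in the rough path norm. Assume the same bounds on risk aversion, a bounded optimal portfolio, a nonzero market price of risk, and a Markovian volatility that is analytic in time. Then, wherever the gradient condition fails, the solution either is a power or logarithmic utility, or has the optimal portfolio of a criterion with zero volatility. For deterministic volatilities in a Black--Scholes market, this gives a complete list of such solutions. The proof turns a formal Painlev\'e test into a rigorous obstruction, by means of the support theorem, a Gevrey estimate with vanishing constant, and the Remez inequality.
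\end{abstract}

{\bf Keywords:} \begin{small}Forward performance process, admissible volatility, factor form, ill-posed equation, support theorem, Gevrey regularity, Painlev\'e test.\end{small}

\section{Introduction}

An investor who does not know her horizon needs a criterion that is time-consistent for all horizons at once. The forward performance processes of Henderson and Hobson \cite{HH} and of Musiela and Zariphopoulou \cite{MZ09} are such criteria. A forward performance process is a random utility $U_t(x)$ which is a supermartingale along every admissible wealth process and a martingale along an optimal one. In a Brownian market, these requirements determine the drift of $U$, but not its volatility. It was, therefore, proposed in \cite{MZspde} to take the initial utility and the volatility as the inputs, and to compute $U$ from a stochastic partial differential equation (SPDE).

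This program requires the SPDE to have a solution. Nadtochiy and Tehranchi \cite[Subsection 1.3]{NT} pointed out that the volatilities for which it does, the \emph{admissible} ones, are unknown, even among the deterministic, increasing and concave functions of wealth. They avoided the difficulty by asking that $U$ be a function of time, wealth and a set of stochastic factors, so that the volatility becomes an output. Here, we take up their question and show that, under the assumptions described below, the form of volatility produced by their approach is essentially the only Markovian one available.

\subsection{Forward SPDE: formal definition}

Let $W$ be a standard Brownian motion in $\RR^d$, defined on the canonical space with its augmented filtration. We describe the market by two progressively measurable processes: the orthogonal projection $\Pi_t$ onto the traded directions of the noise, and the market price of risk $\lambda_t=\Pi_t\lambda_t$, whose paths are locally bounded. A wealth process satisfies $dX_t=\xi_t\cdot(\lambda_tdt+dW_t)$, with $\xi_t=\Pi_t\xi_t$. Throughout, primes denote derivatives in the wealth variable $x\in(0,\infty)$. The \emph{forward SPDE} is
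\begin{equation}\label{spde}
dU_t(x)=b_t(x)\,dt+a_t(x)\cdot dW_t,\qquad b_t=\frac{|\Lambda_t|^2}{2U_t''},\qquad \Lambda_t=\lambda_tU_t'+\Pi_ta_t',
\end{equation}
and the associated optimal portfolio is $\xi_t(x)=-\Lambda_t(x)/U_t''(x)$. We write
$$
M_t(x)=\int_0^ta_s(x)\cdot dW_s .
$$
For all volatilities $a$ considered below, $a$, $M$ and their first two derivatives in $x$ are continuous in $(t,x)$.

\begin{definition}
Let $\tau$ be a stopping time. An adapted random field $U$ is a solution on $[0,\tau]$ if, almost surely, $U$, $U'$ and $U''$ are continuous on $[0,\tau]\times(0,\infty)$, $U'>0>U''$, and $U_t=U_0+\int_0^tb_sds+M_t$.
\end{definition}

We refer to \cite{MZspde,EKM} for the passage between solutions and forward performance processes. Our results restrict the solutions themselves, so they do not depend on a verification argument.

\subsection{Known admissible volatilities}

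The solutions with zero volatility are described in \cite{BRT,HH,MZmono}. For a constant $\lambda$, their optimal portfolio is $\xi=\lambda r$, where the risk tolerance $r=-U'/U''$ solves Black's equation
\begin{equation}\label{black}
\partial_tr+\tfrac12|\lambda|^2r^2r''=0 .
\end{equation}
El Karoui and Mrad \cite{EKM} solve (\ref{spde}) for a large class of volatilities that are given in feedback form, through $U'$ and $U''$. In the factor form $U_t(x)=V(t,Y_t,x)$ of \cite{NT}, the volatility is $\sigma D_yV$, where $\sigma$ is the volatility of the factor $Y$ and $V$ solves a time-reversed Hamilton--Jacobi--Bellman equation. This approach is developed further in \cite{NZ,SSZ,LZ,ASS}, and mixtures of power utilities are studied in \cite{AS}. In these constructions, a nonzero volatility is obtained together with the solution. We are not aware of earlier results on which wealth-dependent volatilities can be prescribed in advance.

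One may think that additive noise must destroy the monotonicity of $U$. However, the drift in (\ref{spde}) is singular where $U$ flattens, and it can prevent this: Subsection \ref{ss:bessel} gives two global solutions with deterministic volatility. Besides, such an argument says nothing about short time intervals on which the noise is small.

\subsection{Rigidity of the forward SPDE}

We prove three theorems.
\begin{itemize}
\item Theorem \ref{th:const} answers the question of \cite{NT} about deterministic volatilities, for markets with bounded $\lambda$ and solutions with $U'(0+)=\infty$: no nonconstant monotone function $a(x)$ is admissible on any interval $[0,T]$. Neither assumption can be dropped.
\item Theorem \ref{th:grad} treats the volatilities $a(t,Y_t,x)$ in a smooth nondegenerate factor model. If there is a solution on $[0,T]$ with relative risk aversion bounded away from zero and infinity, then $a=\sigma D_yF$, up to a term independent of $x$. Hence, $U$ is in a factor form, up to a field of finite variation and a process independent of wealth.
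\item Theorem \ref{th:main}, the main result, treats the solutions that only live while the noise is small. It assumes, in addition, that $a$ is analytic in time, $\lambda\neq0$, and the optimal portfolio is bounded. Where $a$ is not a gradient, either $U_t$ is a power or logarithmic utility, or its optimal portfolio is $\lambda r$, with $r$ solving (\ref{black}).
\end{itemize}
For example, in a Black--Scholes market with $\lambda\ne0$, the volatility $a(x)=x^{1/2}+x^{1/3}$ admits no local solution with these bounds, whatever the initial utility. Corollary \ref{cor:BS} lists all the deterministic volatilities, analytic in time, that do.

The main proof runs as follows. If $a$ is not a gradient, the noise can move the utility along a segment $u+sf$ without moving the factors, and can then stay quiet. Hence, a deterministic ill-posed equation is solvable from every point of the segment. This forces the $k$-th time derivative of its solution to be much smaller than $(k!)^2$. But this derivative is a rational function of $s$, so the bound extends to the value of $s$ at which $u''+sf''$ vanishes, although no solution exists there. At that value, the leading singular term can be computed, and it is of the order $(k!)^2$ unless an algebraic identity holds.

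Several ingredients are classical. Lie brackets are used to constrain stochastic evolution equations in the theory of interest rates \cite{BS,FT}. The expansion at a movable singularity is the Painlev\'e test of \cite{WTC}. The extension of bounds on a formal series from a set of parameter values, by a polynomial inequality, goes back to Hartogs and to Lelong \cite{Lelong}. Gevrey estimates on shrinking domains appear in \cite{Friedman}; what we need is a version in which the constant tends to zero.

The paper is organized as follows. Section \ref{s:model} introduces the factor model. Section \ref{s:main} contains the three theorems, and Section \ref{s:ex} contains examples. Standard tools are recalled in Appendix A, and two propositions are proved in Appendix B.

\section{Forward performance processes with Markovian volatility}\label{s:model}

\subsection{Stochastic factor model}

Let the factor process $Y$ take values in $\RR^n$ and satisfy
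$$
dY_t=\mu(Y_t)dt+\sigma^T(Y_t)dW_t,\qquad \lambda_t=\lambda(Y_t),\qquad \Pi_t=\Pi(Y_t).
$$
We assume that $\mu$, $\sigma$, $\lambda$ and $\Pi$ are $C^\infty$, that the $d\times n$ matrix $\sigma(y)$ has rank $n$ for every $y$, and that $Y$ does not explode. The market may be incomplete, and the asset prices need not be among the factors. The case $n=0$ is allowed: it is a Black--Scholes market, possibly with untraded Brownian motions.

\begin{definition}
A volatility is Markovian if $a_t(x)=a(t,Y_t,x)$, with a $C^\infty$ function $a:[0,\infty)\times\RR^n\times(0,\infty)\to\RR^d$. It is analytic in time if, for every compact set and every derivative $D$ in $(y,x)$, of any order, there is $C$ such that $|\partial_t^kDa|\le C^{k+1}k!$ on this set, for all $k\ge0$.
\end{definition}

\subsection{Gradient volatilities and defects}

Put $A=(\sigma^T\sigma)^{-1}\sigma^Ta$, so that $\sigma A$ is the projection of $a$ on the directions that move the factors.

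\begin{definition}
A Markovian volatility is a gradient on $[0,T]$ if, for $t\le T$,
\begin{equation}\label{grad}
a(t,y,x)=\sigma(y)D_yF(t,y,x)+a^0(t,y),
\end{equation}
with smooth $F$ and $a^0$. A defect of $a$ is any linear combination $f(t,y,x)$, with constant coefficients, of the functions
$$
(a-\sigma A)_k,\quad 1\le k\le d,\qquad\text{and}\qquad \partial_{y_i}A_j-\partial_{y_j}A_i,\quad 1\le i<j\le n .
$$
\end{definition}

The Poincar\'e lemma, applied to $A(t,\cdot,x)-A(t,\cdot,1)$, shows that $a$ is a gradient on $[0,T]$ if and only if every defect satisfies $f'=0$ for $t\le T$. If $n=0$, the defects are the linear combinations of the components of $a$.

\subsection{Steering the noise}

In Stratonovich form, the pair $(Y,M)$ satisfies
$$
d(Y,M)=Z_0\,dt+\sum_{k=1}^dZ_k\circ dW^k,\qquad Z_k=(\sigma^Te_k,\,a_k),\quad k\geq1,
$$
where the vector fields $Z_0,\dots,Z_d$ depend on $(t,y)$ only. A \emph{control} is a collection of real numbers $\fc=(h_k,\chi_{kl})$, and we put
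$$
Z_\fc=\sum_kh_kZ_k+\sum_{k<l}\chi_{kl}[Z_k,Z_l],
$$
the brackets being computed with $t$ frozen. We denote by $\|\mathbf W\|_{[s,t]}$ the homogeneous $p$-variation norm, with $p=5/2$, of the Brownian rough path on $[s,t]$. It is continuous in $t$ and subadditive over adjacent intervals.

\begin{lemma}\label{le:steer}
(i) Let $J\subset(0,\infty)$ be compact and $\nu>0$. Suppose that the integral curve of $Z_0+Z_\fc$, started from $(y,0)$ at time $t$, exists on $[t,t+\delta]$. Then, given $Y_t=y$, with positive probability, $(Y,M-M_t)$ stays within $\nu$ of this curve in $\RR^n\times C^2(J)$, and
$$
\|\mathbf W\|_{[t,t+\delta]}\le C_d\big(|\delta\fc|+|\delta\fc|^{1/2}\big)+\nu .
$$
(ii) For every $y$ and every defect $f$, there are controls $\fc_0$ and $\fc_f$ such that, at the point $y$ and for all $t$,
$$
Z_0+Z_{\fc_0}=(0,g),\qquad Z_{\fc_f}=(0,f).
$$
Here, $g(t,x)$ is a linear combination of the components of $a$ and $D_ya$ at $(t,y,x)$.
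\end{lemma}

\begin{proof}
Part (i) is Theorem \ref{th:rough}, applied to the system $(t,Y,M(x),M'(x),M''(x))$, whose coefficients satisfy bounds that are uniform in $x\in J$.

For (ii), note that the fields $\hat Z_i=(e_i,A_i)$ are linear combinations of $Z_1,\dots,Z_d$, with coefficients that depend smoothly on $y$ only. A combination of the $\hat Z_i$ cancels the first component of $Z_0$, which gives $\fc_0$. Next,
$$
Z_k-\sum_i\sigma_{ki}\hat Z_i=\big(0,(a-\sigma A)_k\big),\qquad [\hat Z_i,\hat Z_j]=\big(0,\partial_{y_i}A_j-\partial_{y_j}A_i\big),
$$
and, at a fixed $y$, both left hand sides are of the form $Z_\fc$.
\end{proof}

\section{Admissible volatilities}\label{s:main}

\subsection{Solutions on a deterministic time interval}

We begin with a truncation of $U$ that is nonnegative and has a nonpositive drift. The lemma is a local version of the submartingale property of the dual of a forward performance process (cf. \cite{Zit,EKM}).

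\begin{lemma}\label{le:dual}
Let $U$ be a solution with $U_t'(0+)=\infty$ for all $t$, and let $x\ge x_1>0$. Let $\eta$ be a positive It\^o process with martingale part $-\int\eta\lambda\cdot dW$. On a stochastic interval on which $\eta_t\geq U_t'(x_1)$, define $I_t\in(0,x_1]$ by $U'_t(I_t)=\eta_t$, and put
$$
H_t(x)=\int_0^x\min\big(U_t'(z),\eta_t\big)dz=U_t(x)-U_t(I_t)+\eta_tI_t .
$$
Then $\eta_tI_t\le H_t(x)\le\eta_tx$, and there is a continuous nondecreasing process $C$ such that
\begin{equation}\label{dH}
dH_t(x)=\big(a_t(x)-a_t(I_t)\big)\cdot dW_t+I_t\,d\eta_t-dC_t .
\end{equation}
\end{lemma}

\begin{proof}
The bounds are clear, and $I$ is continuous. Put $\tilde U_t=\max_z(U_t(z)-\eta_tz)$, so that $H_t(x)=U_t(x)-\tilde U_t$. Let $\Delta$ denote the increment over $[t,t+\Delta t]$. Expanding the function under the maximum at time $t+\Delta t$ around $z=I_t$, we obtain
$$
\Delta\tilde U=\Delta M(I_t)-I_t\Delta\eta+\int_t^{t+\Delta t}b_s(I_t)ds+\frac{(\Delta M'(I_t)-\Delta\eta)^2}{2|U''_t(I_t)|}\,(1+o(1))+o(\Delta t),
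$$
locally uniformly in $t$. We sum over a partition and let its mesh tend to zero. The drift coming from the third and fourth terms is
$$
\frac{|\eta\lambda+a'|^2-|\eta\lambda+\Pi a'|^2}{2|U''|}=\frac{|a'-\Pi a'|^2}{2|U''|}\ge0,
$$
evaluated at $I_t$. Since $b_t(x)\le0$, this gives (\ref{dH}).
\end{proof}

The first theorem does not require a factor model.

\begin{theorem}\label{th:const}
Assume that $\lambda$ is bounded and that $a_t(x)=a(x)$ is a deterministic $C^2$ function. Assume that some component of $a$ is nonconstant and has a limit in $[-\infty,\infty]$ as $x\downarrow0$; this holds if the component is nonconstant and monotone. Then, for every $T>0$, there is no solution on $[0,T]$ with $U_t'(0+)=\infty$ for all $t$.
\end{theorem}

\begin{proof}
By assumption, there are a unit vector $e$ and numbers $0<x_1<x_2$, $\nu>0$, such that $e\cdot(a(x_2)-a(z))\ge\nu$ for all $z\le x_1$. Suppose that $U$ is a solution as in the statement. For $\ell>0$, let $\tilde\PP$ be the measure, equivalent to $\PP$ on $[0,T]$, under which $\tilde W_t=W_t+\ell et$ is a Brownian motion. Let $d\eta=-\eta\lambda\cdot d\tilde W$, and write $H=H(x_2)$.

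By dominated convergence, $\eta_0^{-1}\int_0^{x_2}\min(U_0',\eta_0)\,dz\to0$ as $\eta_0\to\infty$. We fix $\eta_0>U_0'(x_1)$ such that $H_0\le\eta_0x_1/8$. Since $\lambda$ is bounded, there is $\delta\in(0,T]$, independent of $\ell$, such that $\tilde\PP(\min_{[0,\delta]}\eta\le\eta_0/2)\le1/4$. Let $\tau$ be the first time at which $I_t=x_1$, or $\eta_t=\eta_0/2$, or $t=\delta$.

By (\ref{dH}), the process $H_t+\ell\nu t$ is a nonnegative local $\tilde\PP$-supermartingale on $[0,\tau]$. Hence,
$$
\tilde\EE H_\tau+\ell\nu\,\tilde\EE\tau\le H_0 .
$$
On $\{I_\tau=x_1\}$ we have $H_\tau\ge\eta_0x_1/2$, so this event has probability at most $1/4$. Therefore, $\tilde\PP(\tau=\delta)\ge1/2$ and $\ell\nu\delta/2\le H_0$. This is false for large $\ell$.
\end{proof}

From now on, we work in the model of Section \ref{s:model} and use the bound
\begin{equation}\label{R1}
K^{-1}\le-\frac{xU_t''(x)}{U_t'(x)}\le K,
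\end{equation}
where $K$ is a deterministic constant. It implies that $U'_t(0+)=\infty$ and $U_t'(\infty)=0$. It also implies that $U_t'(x)$, $|U_t''(x)|$ and the increments of $U_t$ are comparable to $U'_t(1)$, with constants that depend only on $K$ and on the wealth levels involved.

\begin{theorem}\label{th:grad}
If a Markovian volatility admits a solution $U$ on $[0,T]$, $T>0$, that satisfies (\ref{R1}), then it is a gradient on $[0,T]$. Consequently,
$$
U_t(x)=F(t,Y_t,x)+G_t(x)+c_t,
$$
where $G$ is absolutely continuous in $t$ and $c$ does not depend on $x$.
\end{theorem}

\begin{proof}
The last statement follows from (\ref{grad}) and It\^o's formula. Suppose that $a$ is not a gradient. Then, some defect $f$ has $f'\not\equiv0$ on an open set of points $(t,y)$, and $a'$ cannot vanish identically on this set. Replacing $f$ by $-f$ if necessary, we find a ball $B\subset(0,T)\times\RR^n$ and numbers $x_1<x_2$, $x_3<x_4$, $\nu>0$, such that, on $B$,
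$$
|a(\cdot,x_2)-a(\cdot,x_1)|\ge\nu,\qquad f(\cdot,x_4)-f(\cdot,x_3)\ge\nu .
$$
Let $B_0$ be the concentric open ball of half the radius.

\emph{Step 1. There is a constant $c>0$ such that, almost surely, $U_t'(1)\ge c$ whenever $(t,Y_t)\in B_0$.} By continuity, it suffices to consider a fixed time $t_0$. We condition on the past, on the event $\{(t_0,Y_{t_0})\in B_0\}$. Let $d\eta=-\eta\lambda\cdot dW$, with $\eta_{t_0}=\bar\eta:=LU'_{t_0}(1)$. By (\ref{R1}), we can choose a deterministic $L$ so large that $\bar\eta>U_{t_0}'(x_1)$ and $H_{t_0}(x_1)\le\bar\eta x_1/8$. Let $\tau$ be the first time at which $I_t=x_1$, or $\eta_t\notin(\bar\eta/2,2\bar\eta)$, or $(t,Y_t)\notin B$, or $t=t_0+\delta$. As in the previous proof, for a small deterministic $\delta$, the conditional probability of $\{\tau=t_0+\delta\}$ is at least $1/2$.

Up to time $\tau$, both $H(x_1)$ and $H(x_2)$ are supermartingales with values in $[0,\bar h]$, where $\bar h=2\bar\eta x_2$. It\^o's formula for $(\bar h-H)^2$ shows that their expected quadratic variations are at most $\bar h^2$. Their difference has the volatility $a(\cdot,x_2)-a(\cdot,x_1)$. Hence, $\nu^2\delta/2\le4\bar h^2$, which is the desired bound.

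\emph{Step 2.} Put $\Gamma_t=U_t(x_4)-U_t(x_3)>0$ and $N_t=M_t(x_4)-M_t(x_3)$. By Step 1 and (\ref{R1}), we have $|b_t(x_3)|+|b_t(x_4)|\le C\Gamma_t$ while $(t,Y_t)\in B_0$. Let $t_1$ be the time coordinate of the center of $B_0$. Since $\sigma$ has rank $n$, a smooth path of the noise leads $Y$ to this center, and the event $\{(t_1,Y_{t_1})\in B_0\}$ has positive probability by Theorem \ref{th:rough}. We condition on the past, on this event, and choose $\delta>0$ such that $[t_1,t_1+\delta]\times\{Y_{t_1}\}\subset B_0$.

Given $S>0$, we apply Lemma \ref{le:steer} with the control $\fc_0-\ell\fc_f$ and a large $\ell$. With positive probability, $(t,Y_t)$ stays in $B_0$ and $N_t-N_{t_1}\le1-S(t-t_1)$ on $[t_1,t_1+\delta]$. On this event, Gronwall's inequality gives $\Gamma_t\le(\Gamma_{t_1}+1)e^{C\delta}$, and then
$$
\Gamma_{t_1+\delta}\le(\Gamma_{t_1}+1)(1+C\delta e^{C\delta})-S\delta .
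$$
The right hand side is negative for large $S$, which is a contradiction.
\end{proof}

\begin{remark}
The field $G$ cannot be omitted: the solutions with zero volatility depend on $\int_0^t|\lambda(Y_s)|^2ds$. Theorem \ref{th:grad} is strongest when $Y$ contains only those factors on which the coefficients actually depend.
\end{remark}

\subsection{Local solutions}

The above proofs use large movements of the noise. We now rule such movements out, by stopping at
$$
\tau_\varepsilon=\inf\{t\ge0:\ t+\|\mathbf W\|_{[0,t]}\ge\varepsilon\}.
$$
The local existence theorem of rough path theory produces solutions up to times of this form. Note that $\tau_\varepsilon$ does not exceed the exit time of $W$ from the ball of radius $\varepsilon$.

\begin{definition}
A regular local solution is a solution on $[0,\tau_\varepsilon]$, for some $\varepsilon>0$, which satisfies (\ref{R1}) and
\begin{equation}\label{R2}
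|\xi_t(x)|\le Kx ,
\end{equation}
with a deterministic constant $K$.
\end{definition}

\begin{theorem}\label{th:main}
Let $a$ be a Markovian volatility that is analytic in time, and let $U$ be a regular local solution. Almost surely, the following holds for every $t<\tau_\varepsilon$ with $\lambda(Y_t)\ne0$, and for every defect $f$ with $f'(t,Y_t,\cdot)\not\equiv0$; all coefficients are evaluated at $(t,Y_t)$.

There is $\bar x\in(0,\infty]$ such that $f'f''<0$ on $(0,\bar x)$ and $f'=0$ on $[\bar x,\infty)$. The derivative of every other defect is a multiple of $f'$. Moreover, at least one of the following is true.
\begin{enumerate}
\item[(a)] $U_t'$, $f'$ and all components of $a'$ are multiples of the same power $x^{\gamma-1}$, with $\gamma<1$.
\item[(b)] On $(0,\bar x)$, the optimal portfolio is $\xi_t=\lambda r$, where $r=-f'/f''$, and $r$ satisfies Black's equation (\ref{black}).
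\end{enumerate}
\end{theorem}

In case (b), the identity $\xi_t=\lambda r$ is a linear ordinary differential equation, which determines $U_t'$ on $(0,\bar x)$ up to a multiple of $f'$. Thus, in each case, the volatility leaves only one free parameter in the marginal utility on this interval.

The rest of this subsection is devoted to the proof. We first pass from the SPDE to a set of deterministic functions.

A \emph{state} is a triple $(t,y,u)$, where $u'$ is positive and locally Lipschitz, and $u$ satisfies (\ref{R1}) and (\ref{R2}) almost everywhere, with $\Lambda=\lambda(y)u'+\Pi(y)a'(t,y,\cdot)$. Convergence of states means convergence of $(t,y)$ and locally uniform convergence of $u$ and $u'$. The inequalities (\ref{R1}) and (\ref{R2}) are preserved in the limit, since they are linear in $u''$.

By countably many applications of Fubini's theorem, there is a set $\Omega_*$ of full measure with two properties. First, the equation and the bounds hold on $\Omega_*$. Second, for $\omega\in\Omega_*$ and rational $t<\tau_\varepsilon(\omega)$, almost every continuation of $\omega|_{[0,t]}$ lies in $\Omega_*$ and has the same $(\mathbf W,Y,U)$ on $[0,t]$.

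\begin{definition}
The set $\cS$ consists of the states that are limits of $(t_j,Y_{t_j}(\omega_j),U_{t_j}(\omega_j))$, with rational $t_j$, $\omega_j\in\Omega_*$, and $\sup_j\big(t_j+\|\mathbf W(\omega_j)\|_{[0,t_j]}\big)<\varepsilon$.
\end{definition}

On $\Omega_*$, we have $(t,Y_t,U_t)\in\cS$ for all $t<\tau_\varepsilon$. It, therefore, suffices to prove the theorem for the elements of $\cS$.

\begin{lemma}\label{le:moves}
Let $(t_0,y,u)\in\cS$.

(i) For every sufficiently small control $\fc$, the time-one flow of $Z_\fc$, with $t=t_0$ frozen, takes $(t_0,y,u)$ into $\cS$. In particular, $(t_0,y,u+sf(t_0,y,\cdot))\in\cS$ for every defect $f$ and all small $|s|$.

(ii) There are $\delta>0$ and a function $w$ on $[t_0,t_0+\delta]\times(0,\infty)$, with locally bounded $\partial_tw$ and $w''$, such that $w(t_0)=u$, the states $(t,y,w(t))$ form a continuous curve in $\cS$, and, almost everywhere,
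\begin{equation}\label{frozen}
2(\partial_tw-g)\,w''=|\Lambda|^2,\qquad \Lambda=\lambda(y)w'+\Pi(y)a'(t,y,x).
\end{equation}
The function $w$ is $C^\infty$ on $\{\Lambda\ne0,\ t_0\le t<t_0+\delta\}$.
\end{lemma}

\begin{proof}
Take $t_j$ and $\omega_j$ as in the definition of $\cS$. In each part, we use Lemma \ref{le:steer} to continue $\omega_j$ beyond $t_j$, inside $\Omega_*$, so that $(Y,M-M_{t_j})$ stays within $1/j$ of a controlled curve in $\RR^n\times C^2[1/j,j]$. If $\fc$ and $\delta$ are small and $j$ is large, then $t+\|\mathbf W\|_{[0,t]}$ remains bounded away from $\varepsilon$.

Put $\Gamma_t=U_t(2)-U_t(1)$. By (\ref{R1}) and (\ref{R2}),
$$
|b_t(x)|\le\tfrac12Kx|\Lambda_t(x)|\le C(1+\Gamma_t),
$$
locally uniformly in $x$. By Gronwall's inequality, for small $\fc$ and $\delta$, the process $\Gamma$ stays between two positive constants along these continuations. Hence, $b$, $U'$, $U''$ and $1/U''$ are locally bounded, uniformly in $j$.

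(i) Use the control $j\fc$ on $[t_j,t_j+1/j]$. The contributions of $b$ and $Z_0$ vanish in the limit, and the states at time $t_j+1/j$ converge to the required one. The control $s\fc_f$ gives the second statement.

(ii) Use the control $\fc_0$ on $[t_j,t_j+\delta]$, and shift time by $t_0-t_j$. Then $Y\to y$, and $M-M_{t_j}\to\int_{t_0}^tg$ together with two derivatives in $x$, locally uniformly. The functions $G_j=U-(M-M_{t_j})$ have locally bounded $\partial_tG_j$ and $G_j''$. Along a subsequence, $G_j$ and $G_j'$ converge locally uniformly, while $\partial_tG_j$ and $G''_j$ converge weakly. Let $G$ be the limit and $w=G+\int_{t_0}^tg$. For every test function $\varphi$,
$$
\iint\varphi\,\partial_tG_j\,G_j''=\iint\Big(\tfrac12\partial_t\varphi\,(G_j')^2-\varphi'G_j'\,\partial_tG_j\Big),
$$
and the same identity holds for $G$. Thus, $\partial_tG_j\,G_j''$ converges weakly to $\partial_tG\,G''$. Passing to the limit in $2\partial_tG_j\,U''=|\Lambda|^2$, we obtain (\ref{frozen}).

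Near a point where $\Lambda\ne0$, the difference quotients of $w$ in time are bounded and solve uniformly parabolic backward linear equations with bounded coefficients and bounded right hand sides. By Theorem \ref{th:KS}, $\partial_tw$ is H\"older continuous there, up to $t=t_0$. By (\ref{frozen}), so is $w''$. The Schauder estimates now give smoothness.
\end{proof}

The next two propositions give an upper and a lower bound on the time derivatives of $w$. Their proofs are in Appendix B.

\begin{proposition}\label{pr:gevrey}
Let $w$ be as in Lemma \ref{le:moves}(ii), and let $\Lambda(t_0,x_0)\neq0$. Then
$$
\lim_{k\to\infty}\left(\frac{|\partial_t^kw(t_0,x_0)|}{(k!)^2}\right)^{1/k}=0 .
$$
\end{proposition}

\begin{proposition}\label{pr:pole}
For every $k\ge1$, there is a polynomial $P_k$ in $w',w'',w''',\dots$, of degree at most $4k-2$ and with smooth coefficients in $(t,x)$, such that every smooth solution of (\ref{frozen}) with $w''\neq0$ satisfies $\partial_t^kw=(w'')^{3-4k}P_k$. Moreover,
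$$
P_k\big|_{w''=0}=c_k\left(\frac{|\Lambda|^2}{2}\right)^k(w''')^{2k-2},\qquad |c_k|\ge((k-1)!)^2 .
$$
\end{proposition}

Given a state $(t,y,u)$ and a defect $f$, we introduce, on the set $\{f''\neq0\}$,
$$
\varrho=\frac{u''}{f''},\qquad \kappa=u'-\varrho f',\qquad \Theta=\lambda\kappa+\Pi a'=\Lambda-\lambda\frac{f'}{f''}u'' .
$$
Note that $\Theta=0$ is equivalent to $\xi=-\lambda f'/f''$, and that $\kappa$ and $\Theta$ do not change when $u$ is replaced by $u+sf$.

\begin{lemma}\label{le:test}
Let $(t_0,y,u)\in\cS$ and $\lambda(y)\ne0$, and let $f$ be a defect. Then $u$ is smooth on $\{f'\ne0\}$ and, at every point where $f'f''\neq0$, we have $\varrho'=0$ or $\Theta=0$.
\end{lemma}

\begin{proof}
Let $f'(x_0)\neq0$. For small $|s|$, Lemma \ref{le:moves} gives a solution $w^s$ of (\ref{frozen}) with $w^s(t_0)=u+sf$. Its value of $\Lambda$ at $(t_0,x_0)$ is a nonconstant affine function of $s$, so it vanishes for at most one $s$. Using any other $s$, we see that $u$ is smooth near $x_0$.

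Now, let also $f''(x_0)\ne0$. Let $p_k(s)$ be the value of $P_k$ at $(t_0,x_0)$ on the derivatives of $u+sf$. This is a polynomial in $s\in\RR$, of degree at most $4k-2$. By Propositions \ref{pr:gevrey} and \ref{pr:pole},
\begin{equation}\label{small}
\big(|p_k(s)|/(k!)^2\big)^{1/k}\to0
\end{equation}
for all small $|s|$, with at most one exception. By Egorov's theorem, the convergence is uniform on a set of positive measure. By the Remez inequality (Theorem \ref{th:remez}), (\ref{small}) then holds for every real $s$.

Take $s=-\varrho(x_0)$. For this $s$, at the point $x_0$,
$$
u''+sf''=0,\qquad u'''+sf'''=\varrho'f'',\qquad \lambda(u'+sf')+\Pi a'=\Theta .
$$
Proposition \ref{pr:pole} gives $|p_k(s)|\ge((k-1)!)^2\,(|\Theta|^2/2)^k\,|\varrho'f''|^{2k-2}$. This is compatible with (\ref{small}) only if $\varrho'=0$ or $\Theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
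Fix $(t_0,y,u)\in\cS$ and a defect $f$, with $\lambda\ne0$ and $f'\not\equiv0$ at $(t_0,y)$. These two conditions persist at nearby states, so each of the following steps applies to all nearby elements of $\cS$.

\emph{Step 1. The shape of $f$.} Both $u$ and $u+sf$ satisfy (\ref{R1}), so $f'(\infty)=0$. Hence, the open set $\{f'f''\ne0\}$ is not empty. On this set, $\kappa'=-\varrho'f'$. By Lemma \ref{le:test}, $\kappa$ is locally constant wherever $|\kappa|>|a'|/|\lambda|$.

Let $x_1\in(0,\infty)$ be an endpoint of a component of $\{f'f''\ne0\}$. The last observation shows that $\kappa$ stays bounded as $x\to x_1$ inside the component. If $f'(x_1)\neq0$, then $f''(x_1)=0$, and $|\kappa|=|u'-f'u''/f''|\to\infty$ by (\ref{R1}). Therefore, $f'(x_1)=0$. As $f'$ is strictly monotone on the component, it cannot tend to zero at both ends. So the only component is an interval $(0,\bar x)$, on which $|f'|$ decreases to zero. Beyond $\bar x$, the function $(f')^2$ is constant and, hence, zero.

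Thus, the derivative of a defect never changes sign. Two linearly independent functions always have a linear combination that does. So the derivatives of all defects are multiples of $f'$.

\emph{Step 2. On every compact interval $J\subset(0,\bar x)$ on which $\Theta\neq0$, the function $u$ and the components of $a$ belong to $\spn(1,x,f)$.} For $u$, this is Lemma \ref{le:test}. Fix $h\in\RR^d$ and a small $s\neq0$. Let $(y_\theta,m_\theta)$ be the integral curve of $\sum_k h_kZ_k$ started from $(y,0)$, and put $f_\theta=f(t_0,y_\theta,\cdot)$. By Lemma \ref{le:moves}, the states
\begin{equation}\label{two}
(t_0,y_\theta,u+m_\theta)\qquad\text{and}\qquad(t_0,y_\theta,u+sf+m_\theta)
\end{equation}
belong to $\cS$ for small $\theta$. By continuity, they also have $\Theta\ne0$ on $J$. By Lemma \ref{le:test}, both functions in (\ref{two}) lie in $\spn(1,x,f_\theta)$ on $J$. Subtracting them, we see that this space contains $f$, so it equals $\spn(1,x,f)$. Hence, it contains $m_\theta$, and also $h\cdot a=\lim_{\theta\to0}m_\theta/\theta$.

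\emph{Step 3. If $\Theta\not\equiv0$ on $(0,\bar x)$, then $\bar x=\infty$, $u'=\varrho f'$ with a constant $\varrho$, and $a'=\alpha f'$ with $\alpha\in\RR^d$, $\Pi\alpha\ne0$.} On a component of $\{\Theta\ne0\}$, Step 2 gives $\Theta=\beta_0+\beta_1f'$, with constant vectors $\beta_0$, $\beta_1$. As $f'$ is strictly monotone, at most one endpoint of the component lies in $(0,\bar x)$. At such an endpoint, $\Theta'=\beta_1f''\ne0$, so it is an isolated zero of $\Theta$, and another component begins there. It follows that $\Theta$ has at most one zero in $(0,\bar x)$.

Therefore, $\varrho$ and $\kappa$ are constant on $(0,\bar x)$. If $\bar x$ were finite, then $u''=\varrho f''$ would tend to zero at $\bar x$, contrary to (\ref{R1}). So $\bar x=\infty$, and letting $x\to\infty$ gives $\kappa=0$. Applying this conclusion to the two states (\ref{two}), and arguing as in Step 2, we find that $m_\theta'$ is a multiple of $f'$. Hence, $a'=\alpha f'$. Finally, $\Theta=\Pi\alpha f'$, so $\Pi\alpha\neq0$.

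\emph{Step 4. If $\Theta\not\equiv0$, then (a) holds.} The condition $\Theta\not\equiv0$ persists at nearby states, because $\Theta$ depends continuously on the state, in the sense of distributions. Let $w^s$ be as in the proof of Lemma \ref{le:test}, and put $v=\varrho+s$. By Step 3, $w^s(t)\in\spn(1,f(t,y,\cdot))$ for $t$ close to $t_0$. For all small $|s|$, with at most one exception, $w^s$ is smooth near $\{t_0\}\times(0,\infty)$. Differentiating at $t_0$ and using (\ref{frozen}), we obtain
$$
g+\frac{|\lambda v+\Pi\alpha|^2}{2v}\,\frac{(f')^2}{f''}-v\,\partial_tf\in\spn(1,f).
$$
This holds for infinitely many $v$, so it holds for the coefficient of $1/v$. Since $\Pi\alpha\neq0$, we get $(f')^2/f''\in\spn(1,f)$. With $r=-f'/f''$, the derivative of $(f')^2/f''$ is $(1-r')f'$. So $r$ is affine. But $r=-u'/u''$ is comparable to $x$, by (\ref{R1}). Hence, $r=x/(1-\gamma)$ for some $\gamma<1$, which is (a).

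\emph{Step 5. If (a) fails, then (b) holds.} Property (a) is preserved under limits of states. So it fails at all nearby states, and these have $\Theta\equiv0$ by Step 4. In particular, $\xi=\lambda r$ on $(0,\bar x)$.

Fix a small $s\ne0$ and a compact interval $J\subset(0,\bar x)$, and put $\psi=w^s-w^0$. For $t$ close to $t_0$, both $w^s$ and $w^0$ have the portfolio $\lambda r(t,y,\cdot)$ on $J$. Subtracting the two identities $\Theta=0$ gives $\psi'+r\psi''=0$. Thus, $\psi'=\ell(t)f'$, with a continuous function $\ell$ and $\ell(t_0)=s$. Equation (\ref{frozen}) reads $\partial_tw=g+\frac12|\xi|^2w''$, so that
$$
\partial_t\psi=\tfrac12|\lambda|^2r^2\psi''=-\tfrac12|\lambda|^2r\psi' .
$$
Differentiating in $x$, we see that $\ell$ is $C^1$ and $\partial_t\log|\psi'|=\frac12|\lambda|^2(1-r')$. Since $(\log|\psi'|)'=-1/r$, one more differentiation gives (\ref{black}).
\end{proof}

\section{Examples}\label{s:ex}

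\subsection{Deterministic volatility in a Black--Scholes market}

When there are no factors, Theorem \ref{th:main} leads to a complete description, which also shows that both alternatives occur.

\begin{corollary}\label{cor:BS}
Let $n=0$ and $\lambda\ne0$. Let $a(t,x)$ be smooth and analytic in time, with $a'\not\equiv0$. Then every regular local solution satisfies, for $t<\tau_\varepsilon$,
$$
U_t'(x)=v_t\,\phi(t,x),\qquad a'(t,x)=\alpha(t)\,\phi(t,x),
$$
with smooth deterministic $\alpha$ and $\phi>0$, and one of the following holds.
\begin{enumerate}
\item[(a)] $\phi=x^{\gamma-1}$, with a constant $\gamma<1$, and
\begin{equation}\label{v}
dv_t=-\frac{\gamma}{2(1-\gamma)}\,\frac{|\lambda v_t+\Pi\alpha(t)|^2}{v_t}\,dt+\alpha(t)\cdot dW_t .
\end{equation}
\item[(b)] $\Pi\alpha\equiv0$, $dv_t=\alpha(t)\cdot dW_t$, and $\phi$ is the marginal utility of a solution with zero volatility that satisfies (\ref{R1}).
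\end{enumerate}
Conversely, all such data, with $v_0>0$, give a regular local solution. In particular, if $a$ does not depend on time, a regular local solution exists if and only if $a'=\alpha x^{\gamma-1}$ and $U_0'=v_0x^{\gamma-1}$, for some $\gamma<1$, $\alpha\in\RR^d$ and $v_0>0$.
\end{corollary}

\begin{proof}
By analyticity, $a'(t,\cdot)\not\equiv0$ outside a discrete set of times. At such a time, Theorem \ref{th:main} gives $a'=\alpha f'$, with a defect $f$ such that $f'\ge0$. Consider case (b) of the theorem. The identity $\Theta=0$ implies $\Pi\alpha=c\lambda$ and $\kappa=-cf'$, for some $c\in\RR$. Integrating, we get
$$
U_t'=f'\,(v+c\log f')\quad\text{on }(0,\bar x).
$$
Letting $x\uparrow\bar x$ shows that $\bar x=\infty$ and $c\le0$. As $x\downarrow0$, we have $U_t'\to\infty$, so $f'\to\infty$ and $c\geq0$. Thus, in both cases, $U_t'$ is a multiple of $f'$, and either it is a power or $\Pi\alpha=0$.

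Put $v_t=U_t'(1)$, $\alpha(t)=a'(t,1)$ and $\phi=a_k'(t,x)/a_k'(t,1)$, for a component $k$ with $a_k'\not\equiv0$. By (\ref{R1}), this ratio is locally bounded for $t<\varepsilon$. So it extends smoothly across the zeros of the denominator, and $U'_t=v_t\phi$ for all $t<\tau_\varepsilon$. By (\ref{spde}), $dv=\beta\,dt+\alpha\cdot dW$, where
\begin{equation}\label{phi}
v\,\partial_t\phi+\beta\phi=\frac{|\lambda v+\Pi\alpha|^2}{2v}\left(\frac{\phi^2}{\phi'}\right)' .
\end{equation}

If $\Pi\alpha\not\equiv0$, its zeros are isolated, and $\phi=x^{\gamma(t)-1}$ for all $t$. Then (\ref{phi}) shows that $\gamma$ is constant (cf. \cite{CM}) and yields (\ref{v}). If $\Pi\alpha\equiv0$, then (\ref{phi}) shows that $\beta/v$ is deterministic. Multiplying $\phi$ by $\exp\int_0^t\beta/v$, and dividing $v$ and $\alpha$ by the same factor, we obtain (b). If $a$ does not depend on time, then neither does $\phi$ in (\ref{phi}). In this case, $(\phi^2/\phi')'$ is a multiple of $\phi$, and $\phi$ is a power, as in Step 4 above.

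Conversely, for small $\varepsilon$, the process $v$ stays in $[v_0/2,2v_0]$ up to time $\tau_\varepsilon$. We define $U_t(1)$ by (\ref{spde}) and put $U_t(x)=U_t(1)+v_t\int_1^x\phi$. Then (\ref{phi}) gives (\ref{spde}), and the bounds (\ref{R1}) and (\ref{R2}) hold.
\end{proof}

\subsection{Mean-reverting log-volatility}

Consider the model of \cite[Subsection 4.2]{NT}. Here, $d=2$, the only risky asset is driven by $W^1$, its market price of risk is an affine function of an Ornstein--Uhlenbeck factor $Y$, and $Y$ is driven by $\rho W^1+\sqrt{1-\rho^2}\,W^2$. The coefficients do not depend on the price, so we may take $n=1$. The defects are the multiples of
$$
f=\sqrt{1-\rho^2}\,a_1-\rho\,a_2 .
$$
By Theorem \ref{th:grad}, a Markovian volatility admits a solution on $[0,T]$ satisfying (\ref{R1}) only if $f'\equiv0$. Thus, the correlation of the marginal utility with the risky asset is not for the investor to choose: it must equal $\pm\rho$ wherever $a'\ne0$.

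\subsection{Bessel processes}\label{ss:bessel}

Let $d=1$ and $\Pi=1$. If $\lambda=0$ and $\alpha=1$, then (\ref{v}) defines a Bessel process of dimension $1-\gamma/(1-\gamma)<2$. It reaches zero, in agreement with Theorem \ref{th:const}. The next two examples show that the assumptions on $U'(0+)$ and $\lambda$ in that theorem are needed.

First, let $\lambda=0$, and let $dv=dt/(2v)+dW$ be a Bessel process of dimension two. It never reaches zero, and $U_t(x)=-v_te^{-x}$ solves (\ref{spde}) for all $t\ge0$, with $a(x)=-e^{-x}$. Here, $U'_t(0+)<\infty$, and the associated wealth process does not stay positive.

Second, let $dv=4\,dt/v+dW$ be a Bessel process of dimension nine, and let $\lambda_t=3/v_t$. Then $U_t(x)=-v_t/x$ solves (\ref{spde}) for all $t\ge0$, with $a(x)=-1/x$. The market price of risk is unbounded. In agreement with Theorem \ref{th:grad}, this volatility is a gradient with respect to the factor $Y=\log v$, with $F=-e^y/x$.

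\section{Summary}

We have shown that the volatility of a forward performance process cannot be chosen freely. If the market price of risk is bounded and the marginal utility is infinite at zero, no nonconstant monotone deterministic volatility is admissible. In a smooth nondegenerate factor model, and under two-sided bounds on relative risk aversion, a Markovian volatility that is admissible on a deterministic time interval must have the gradient form of \cite{NT}. For volatilities that are analytic in time, and a nonzero market price of risk, even a regular local solution can depart from this form in only two ways: it is homothetic, or it invests like a criterion with zero volatility on the range of wealth where the gradient condition fails.

Two questions remain open. Outside the Black--Scholes model, our conditions are only necessary, and we do not determine which gradient volatilities are admissible; this contains the problem of solving the time-reversed Hamilton--Jacobi--Bellman equation. Also, Theorem \ref{th:main} uses the analyticity of $a$ in time and the form of the lifetime $\tau_\varepsilon$. We do not know whether it holds for merely smooth volatilities, or for solutions stopped at an arbitrary positive stopping time.

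\section{Appendix A}

Here, we state the standard results used in the paper.

\subsection{Rough paths}

\begin{theorem}\label{th:rough}
Let $2<p<3$, and consider $dz=Z_0dt+\sum_kZ_k\circ dW^k$, with smooth vector fields on a Euclidean space.

(i) The support of the Brownian rough path, in the $p$-variation topology, is the closure of the lifts of smooth paths. It contains the rough path $t\mapsto\exp(t\fc)$, with constant velocity $(h_k)$ and constant rate of area $(\chi_{kl})$, whose norm on $[0,\delta]$ is at most $C_d(|\delta\fc|+|\delta\fc|^{1/2})$.

(ii) Almost surely, $z$ is the solution of the corresponding rough differential equation. This solution is continuous in the initial point and in the driving rough path, near any data for which it does not explode. The modulus of continuity depends on the vector fields only through local bounds on finitely many of their derivatives.

(iii) The solution driven by $t\mapsto\exp(t\fc)$ satisfies $\dot z=Z_0+Z_\fc$.
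\end{theorem}

\begin{proof}
See \cite{LQZ,FV} for (i) and (ii), and \cite{FO} for (iii).
\end{proof}

\subsection{Parabolic PDE}

For a set $Q\subset\RR^2$ and $\rho>0$, put $\|w\|_{\rho,Q}=\sup_Q|w|+\rho^{1/2}[w]_Q$, where $[w]_Q$ is the parabolic H\"older seminorm of order $1/2$. This norm is submultiplicative and increasing in $\rho$. Consider the backward equation
$$
\partial_tw+\mathsf a\,\partial_z^2w+\mathsf b\,\partial_zw=\mathsf f
$$
in $B_\rho=[t,t+\rho^2]\times[z-\rho,z+\rho]$, with $\rho\le1$.

\begin{theorem}\label{th:KS}
(i) Let $\mathsf a$, $\mathsf b$, $\mathsf f$ be bounded and measurable, with $\mathsf a\ge c>0$. Then a H\"older norm in $B_{\rho/2}$ of a strong solution is bounded in terms of $\rho$, $\sup|w|$ and these bounds.

(ii) Let $\mathsf a\ge1/4$, $\|\mathsf a\|_{\rho,B_\rho}\le2$ and $\rho\|\mathsf b\|_{\rho,B_\rho}\le1$. Then, with an absolute constant $C_0$,
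$$
\|(\partial_tw,\partial_zw,\partial_z^2w)\|_{\rho,B_{\rho/2}}\le C_0\Big(\rho^{-2}\sup_{B_\rho}|w|+\|\mathsf f\|_{\rho,B_\rho}\Big).
$$
\end{theorem}

\begin{proof}
Part (i) is due to Krylov and Safonov \cite{KS}. Part (ii) is the rescaled interior Schauder estimate; see \cite{Krylov}, which also contains its versions of higher order.
\end{proof}

\subsection{Polynomials}

\begin{theorem}[Remez \cite{Remez}]\label{th:remez}
Let $E$ be a subset of positive measure of a compact interval $J$. Every real polynomial $p$ of degree at most $m$ satisfies $\sup_J|p|\le(4|J|/|E|)^m\sup_E|p|$.
\end{theorem}

\section{Appendix B}

\subsection{Proof of Proposition \ref{pr:gevrey}}

We may assume that $t_0=0$. Put $\xi=-\Lambda/w''$. On the component of $\{\Lambda(0,\cdot)\ne0\}$ that contains $x_0$, we introduce the coordinate
$$
z=\int_{x_0}^x\frac{dx'}{|\xi(0,x')|}.
$$
It maps this component onto the whole real line. Indeed, $|\xi|\le Kx$, and, near a zero $x_1$ of $\Lambda(0,\cdot)$, we have $|\xi|\le C|x-x_1|$, because $\Lambda(0,\cdot)$ is Lipschitz and $|w''|$ is bounded below.

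Fix $R>0$. Choose $\delta>0$ so small that, on $Q_0=[0,\delta]\times\{|z|\le R\}$, the function $w$ is smooth and $1/2\le|\xi(t,x)|^2/|\xi(0,x)|^2\le2$. Below, $C$ may depend on $w$, $R$ and $\delta$, but not on $k$.

\emph{Step 1. A recursive inequality.} Let the subscript $k$ denote the $k$-th derivative in time, and put $b=\partial_tw-g$. Differentiating (\ref{frozen}) $k\ge1$ times, we obtain
$$
\partial_tw_k+\tfrac12|\xi|^2w_k''+\xi\cdot\lambda\,w_k'=F_k,
$$
where
$$
F_k=g_k-\xi\cdot\Pi a_k'-\frac1{2w''}\sum_{0<j<k}\binom kj\big(2b_jw''_{k-j}-\Lambda_j\cdot\Lambda_{k-j}\big).
$$
In the coordinate $z$, the leading coefficient of this equation lies in $[1/4,1]$. The functions $b_j$, $w_j''$ and $\Lambda_j$ are linear combinations, with fixed smooth coefficients, of the entries of
$$
\mathcal W_j=(\partial_tw_j,\ \partial_zw_j,\ \partial_z^2w_j,\ g_j,\ a_j').
$$
For $0<l<R$, put $Q_l=[0,\delta(1-l/R)]\times\{|z|\le R-l\}$, and define
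$$
e_k=\frac1{(k!)^2}\sup_{0<l<R}l^{2k}\|\mathcal W_k\|_{l/k,\,Q_l}<\infty,\qquad k\ge1 .
$$

Let $k$ be large, and put $\rho=l/k$ and $m=l-\rho$. Since $\rho\le R/k$, every cylinder $B_\rho$ based at a point of $Q_l$ lies in $Q_m$ and satisfies the assumptions of Theorem \ref{th:KS}(ii). Using also the analyticity of $a$ and $g$ in time, and enlarging the absolute constant $C_0$, we get
$$
\|\mathcal W_k\|_{\rho,Q_l}\le C_0\Big(\rho^{-2}\sup_{Q_m}|\partial_tw_{k-1}|+\|F_k\|_{\rho,Q_m}\Big)+C^kk! .
$$
For $0<j<k$, we have $\rho\le m/j$, so that $\|\mathcal W_j\|_{\rho,Q_m}\le m^{-2j}(j!)^2e_j$. In addition, $(l/m)^{2k}\le16$. Multiplying by $l^{2k}/(k!)^2$, we conclude that, for all large $k$,
\begin{equation}\label{rec}
e_k\le C_1e_{k-1}+C\sum_{0<j<k}\binom kj^{-1}e_je_{k-j}+\frac{C^k}{k!},
\end{equation}
where $C_1=16C_0$ is an absolute constant.

\emph{Step 2. The nonlinear terms do not affect the rate of growth.} By (\ref{rec}), the numbers $\hat e_k=1+e_k$ satisfy $\hat e_k\le C\sum_{0<j<k}\hat e_j\hat e_{k-j}$ for all $k\ge2$. A comparison with the Catalan numbers gives $\theta_*:=\limsup e_k^{1/k}<\infty$. We claim that $\theta_*\le C_1$.

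Otherwise, choose $\theta$ with $\max(C_1,2\theta_*/3)<\theta<\theta_*$. Then $e_j\le C(3\theta/2)^j$ for all $j$, while the sequence $e_k\theta^{-k}$ is unbounded. Hence, there are arbitrarily large $k$ for which $e_k\ge\theta^k$ and $e_{k-j}\le\theta^{-j}e_k$ for all $0<j<k$. Dividing (\ref{rec}) by $e_k$, for such $k$, we obtain
$$
1\le\frac{C_1}\theta+C\sum_{1\le j\le k/2}\binom kj^{-1}\Big(\frac32\Big)^j+o(1).
$$
Since $\binom kj\ge2^j$ for $j\le k/2$, the sum tends to zero, by dominated convergence. This contradicts $\theta>C_1$ and proves the claim.

Taking $l=R/2$, we have $|\partial_t^{k+1}w(0,x_0)|\le(k!)^2e_k(2/R)^{2k}$. Therefore, the upper limit of the sequence in the proposition is at most $4C_1/R^2$. As $R$ is arbitrary, the proof is complete.

\subsection{Proof of Proposition \ref{pr:pole}}

Write $w^{(j)}$ for the $j$-th derivative in $x$, and put $N=|\Lambda|^2/2$, so that $\partial_tw=N/w''+g$. We work in the ring of polynomials in $w',w'',1/w'',w''',\dots$, with smooth coefficients in $(t,x)$. Both $\partial_x$ and, through the equation, $\partial_t$ act as derivations of this ring. Neither increases the total degree, in which $1/w''$ counts as $-1$. Thus, $\partial_t^kw$ has degree at most one.

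Give $w^{(j)}$ the weight $j-3$, for $j\ge2$, so that $1/w''$ has weight one. Give weight zero to $w'$ and to the coefficients. Then $\partial_x$ raises the weight by at most one, and it does not raise the weight when it falls on $w'$ or on a coefficient. Consequently, for $j\ge2$,
$$
\partial_tw^{(j)}=N\,\partial_x^j(1/w'')+\text{terms of weight at most }j,
$$
where the first term has weight $j+1$, while $\partial_tw'$ has weight at most two. Hence, $\partial_t$ raises the weight by at most four, and the part of it that raises the weight by exactly four treats $N$ as a constant. By induction,
$$
\partial_t^kw=N^kT_k+\text{terms of weight less than }4k-3 .
$$
Here, $T_k$ is the expression for $\partial_t^kw$ in the model equation $\partial_tw=1/w''$. It is homogeneous, of weight $4k-3$ and of degree $1-2k$.

The power of $1/w''$ in a monomial does not exceed its weight, with equality only if no $w^{(j)}$ with $j\ge4$ occurs. It follows that $P_k=(w'')^{4k-3}\partial_t^kw$ is a polynomial of degree at most $4k-2$. It also follows that the only term of $\partial_t^kw$ with a pole of order $4k-3$ is
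$$
c_kN^k(w''')^{2k-2}(w'')^{3-4k},
$$
with a numerical constant $c_k$.

To find $c_k$, we evaluate $T_k$ on $w=x^3/6$, where it equals $c_kx^{3-4k}$. Thus, the formal series
$$
w=\frac{x^3}6+\sum_{k\ge1}\frac{c_k}{k!}\,t^kx^{3-4k}
$$
satisfies $\partial_tw\cdot w''=1$. Put $q_k=(-1)^kc_{k+1}/k!$. Comparing the coefficients, we obtain
$$
q_0=1,\qquad q_k=\sum_{j=1}^k\frac{(4j-3)(4j-2)}{j}\,q_{j-1}\,q_{k-j},\quad k\ge1 .
$$
By induction, all $q_k$ are positive. Keeping only the term $j=k$ gives $q_k\ge2kq_{k-1}$. Hence, $q_k\ge k!$ and $|c_{k+1}|\ge(k!)^2$, as required.

\end{document}
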